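# An Inapproximability Bound Below 1 − 1/e for the h-Hop Independently Submodular Maximization Problem and Its Applications

Claude

*Autonomous unpublished manuscript*

***Abstract*— The h-hop independently submodular maximization problem asks for a connected set of at most $K$ nodes that maximizes a submodular function which is additive across distant sets. Without connectivity, the best possible ratio is $1-1/e\approx0.6321$. We show that connectivity makes the problem strictly harder on general graphs: for every $h\ge2$, ratio $0.6294$ is NP-hard. The same holds for budgeted connected dominating set, whose previous bound was $1-1/e+\epsilon$. We also identify the source of the loss. Let $\Phi(\gamma)=(1-e^{-\gamma})/\gamma$. For $h\ge2$ and $\gamma>1$, a deterministic polynomial-time value-oracle algorithm with ratio above $\Phi(\gamma)$ yields a Lagrangian multiplier preserving (LMP) $\gamma$-approximation for prize-collecting Steiner tree. We prove a converse for every fixed $h$ when the budget need only hold in expectation. Unless P = NP, the threshold of that version is thus exactly $\Phi(\gamma^*)$ for every fixed $h\ge2$, where $\gamma^*$ is the optimal LMP factor. With a strict budget, the threshold lies between $\Phi(\gamma^*)/3$ and $\Phi(\gamma^*)$.**

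***Index Terms*— Connected submodular maximization, budgeted connected dominating set, prize-collecting Steiner tree, hardness of approximation.**

## I. INTRODUCTION

This paper asks how well the h-hop independently submodular maximization problem can be approximated. Xu *et al.* [1] introduced the problem to model the deployment of $K$ devices, such as UAVs or sensors, that must form a connected network. Nearby devices may serve the same users, so the objective is submodular. Devices at least $h$ hops apart serve different users, so their contributions add. A basic example with $h=3$ is the *budgeted connected dominating set (BCDS) problem*, in which $K$ connected nodes should dominate as many nodes as possible [3].

Xu *et al.* obtained the ratio $\frac{1-1/e}{2h+3}$ by assigning profits greedily and then calling a Steiner tree subroutine. Wang *et al.* [2] improved it to $\frac{1-1/e}{2h+2}$. The strongest hardness bound that we know of for fixed $h$ is $1-1/e+\epsilon$, proved for BCDS by Lamprou *et al.* [4]; see also [5]. In their instances the useful nodes form a clique, so connectivity is free.

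This leaves two questions. Does connectivity cost anything beyond $1-1/e$? Could a different algorithm avoid the dependence on Steiner tree approximation? We show that connectivity has a cost and that the dependence is unavoidable.

### A. Main Contributions

Throughout, $\Phi(\gamma)=(1-e^{-\gamma})/\gamma$. This function is strictly decreasing, and $\Phi(1)=1-1/e$.

(i) For $h\ge2$ and $\gamma>1$, a deterministic polynomial-time value-oracle algorithm with ratio above $\Phi(\gamma)$ yields a $\gamma$-LMP algorithm for prize-collecting Steiner tree, and hence a $\gamma$-approximation for Steiner tree (Theorem 1). Ratio $0.542$ would already beat the factor $\ln4$ of [11], which was crossed only recently [12]. Ratio $0.6$ would give a $1.13$-approximation for Steiner tree.

(ii) Every constant ratio above $\Phi(96/95)=0.62934\ldots$ is NP-hard for explicit coverage functions with $h=2$, and for BCDS (Theorem 2). To our knowledge, these are the first bounds below $1-1/e$ for fixed $h$ and for BCDS.

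(iii) If the budget need only hold in expectation, a $\gamma$-LMP algorithm conversely gives ratio $\Phi(\gamma)-\epsilon$ for every fixed $h$ (Theorem 3). So (i) is exactly tight for that version. For the strict budget, we prove tightness only up to a factor of 3.

The lower bounds concern general graphs. We do not claim them for the geometric UAV instances of [1].

Section II gives definitions. Section III constructs the hard instances, and Section IV analyzes them. Section V applies them to BCDS, and Section VI gives the matching algorithm. Section VII discusses related work, and Section VIII concludes.

## II. PRELIMINARIES

### A. Network Model

Let $G=(V,E)$ be a connected undirected graph, and let $l(A,B)$ be the minimum number of hops between node sets $A$ and $B$. A node set is *connected* if it is empty or induces a connected subgraph.

Let $f:2^V\to\mathbb Z^{\ge0}$ be monotone and submodular with $f(\emptyset)=0$, and write $f(A\mid B)=f(A\cup B)-f(B)$. The function is *h-hop independent* if $f(A\cup B)=f(A)+f(B)$ whenever $l(A,B)\ge h$. A 2-hop independent function is therefore h-hop independent for all $h\ge2$. We also allow rational values with a known common denominator, since these can be scaled to integers.

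### B. Problem Definition

Given $G$, $f$ and a positive integer $K$, the *h-hop problem* is to maximize $f(S)$ over connected sets with $|S|\le K$. Denote the optimum by $OPT$. By monotonicity, requiring $|S|=K\le|V|$ as in [1] gives an equivalent problem.

A *lottery* is an explicit list of connected sets with probabilities. An *average-budget $\rho$-approximation* outputs a lottery with
$$\mathbb E|S|\le K,\qquad \mathbb E f(S)\ge\rho\cdot OPT .$$
An ordinary $\rho$-approximation is a special case.

All algorithms in this paper are deterministic and run in polynomial time. Except in Section V, they access $f$ through a value oracle, and their time may depend polynomially on the bit length of $f(V)$.

### C. Prize-Collecting Steiner Tree Problem

A *network* is a connected graph with nonnegative rational edge costs $c$ and node prizes $\pi$. It has a root $r$, and we assume without loss of generality that $\pi(r)=0$. A tree is *rooted* if it contains $r$. The *net worth* of a tree $T$ is $\mathrm{net}(T)=\pi(T)-c(T)$.

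For $\gamma\ge1$, a *$\gamma$-LMP algorithm* returns a rooted tree $T$ such that
$$\mathrm{net}(T)\ge\pi(T^*)-\gamma\,c(T^*)\quad\text{for every rooted tree }T^*. \tag{1}$$
This is the usual LMP guarantee for the penalties $\pi/\gamma$. The algorithm of Goemans and Williamson is 2-LMP [9], [10]. Let $\gamma^*$ be the infimum of the factors for which an LMP algorithm exists. Giving very large prizes to the terminals shows that a $\gamma$-LMP algorithm is also a $\gamma$-approximation for Steiner tree.

A *unit network* has edge costs 1 and integer prizes. Its *size* is its number of nodes plus its total prize. For a unit network $\Gamma$ and a positive integer $P$, the pair $(\Gamma,P)$ is *$\gamma$-cheap* if some tree has prize at least $P$ and cost at most $P/\gamma$.

### D. Two Known Hardness Results

*Fact 1 (the gap reduction of [8]):* For every constant $1<\alpha<96/95$, given a Steiner tree instance and $b>0$, it is NP-hard to distinguish optimum at most $b$ from optimum greater than $\alpha b$.

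Consequently, $96/95\le\gamma^*\le2$ unless P = NP.

*Fact 2 ([6]; see [7] for this form):* For every constant $\eta>0$, given a set system and an integer $k$, it is NP-hard to distinguish the following cases:

- some $k$ sets cover all elements;
- for every $j$, any $j$ sets cover at most a fraction $1-(1-1/k)^j+\eta$ of the elements.

One may assume that $k$ exceeds any given constant.

The second case is usually stated for $j\le c_0k$, with $c_0$ an arbitrary constant. This suffices, since the bound is trivial for $j\ge k\ln(1/\eta)$.

## III. CONSTRUCTION OF THE HARD INSTANCES

### A. Basic Idea

We replace each unit of prize in a network by a clique that carries a hard submodular instance. An optimal solution extracts value about 1 from a clique with about $k$ nodes. An efficient algorithm that spends $xk$ nodes extracts only about $1-e^{-x}$.

The algorithm must divide its budget between reaching cliques and working inside them. Suppose that reaching a clique costs the optimum $yk$ nodes on average, and costs the algorithm $\gamma yk$. The ratio is then at most
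$$\max_{x\ge0}\frac{(1-e^{-x})(1+y)}{x+\gamma y}.$$
For $y=(e^\gamma-1-\gamma)/\gamma$, the maximum is attained at $x=\gamma$ and equals $\Phi(\gamma)$.

The difficulty is that Steiner tree hardness concerns reaching *all* terminals, whereas the algorithm may visit only the cheap ones. We therefore first take a power of the network, which removes that option.

### B. Power of a Network

Fix rational constants $\gamma>1$ and $\epsilon,\eta\in(0,1)$. The input is a network $\Gamma$ with $n$ nodes and positive rationals $b,w$ satisfying
$$(\gamma+\epsilon)b<w\le12b. \tag{2}$$

We first round the network. Let $J=\lceil(\gamma+3)/\epsilon\rceil n$ and $\theta=b/J$. Delete all edges of cost above $b$, and keep the component of the root. Replace each remaining edge $xy$ by a path of $\lfloor c(xy)/\theta\rfloor+1$ unit edges. Give each original node $v$ the prize $p(v)=\lfloor\min\{\pi(v),w\}/\theta\rfloor$, and give new nodes prize 0. Call this unit network $\Gamma_1$, and put
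$$B=J+n,\qquad P_1=\lfloor w/\theta\rfloor-n,\qquad D=\lfloor P_1-\gamma B\rfloor .$$
We have $D>w/\theta-\gamma J-(\gamma+3)n$ and $P_1\le12J$. Therefore
$$\theta D>w-(\gamma+\epsilon)b>0,\qquad \gamma B\le P_1-D,\qquad D\le\tfrac{11}{12}P_1. \tag{3}$$

For $j\ge2$, build $\Gamma_j$ as follows. Take a *top copy* of $\Gamma_1$, erase its prizes, and replace each of its edges by a path of $D^{j-1}$ edges. At each node $v$ of $\Gamma_1$, attach $p(v)$ copies of $\Gamma_{j-1}$ by identifying their roots with $v$. The root of $\Gamma_j$ is the root of the top copy.

Let $t$ be a constant with $(11/12)^t\le\eta/3$, and let $M=\lceil3|V(\Gamma_t)|/\eta\rceil$. The network $\Gamma^+$ consists of $M$ copies of $\Gamma_t$ with their roots identified. Put $P=MP_1^t$. Both $P$ and the size of $\Gamma^+$ are polynomial in $n$.

### C. Attaching Submodular Gadgets

Let $a=1-(1+\gamma)e^{-\gamma}$. Then $0<a<1$ and $a/\gamma+e^{-\gamma}=\Phi(\gamma)$. Assume $a+\eta\le1$, and let $k\ge1+1/\eta$ be an integer.

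A *gadget* is a monotone submodular function $g:2^Q\to[0,1]$ with $g(\emptyset)=0$. We call it

- *rich* if $g(X)\ge1-\eta$ for some $X$ with $|X|\le(1+\eta)k$;
- *flat* if $g(Y)\le1-(1-1/k)^{|Y|}+\eta$ for all $Y\subseteq Q$.

Let $\mu=e^{-\gamma}/(k-1)$. Since $\mu<\eta/2$, we can compute an integer $L=O(k)$ with $a+\eta\le\mu L\le a+2\eta$.

Given a unit network, an integer $P\ge1$ and a gadget $g$, define an instance $I(g)$ as follows. Replace every edge of the network by a path of $L$ edges. For every network node $v$, add $\pi(v)$ disjoint copies of $Q$. Make each copy a clique and join all its nodes to $v$. Finally, set
$$f(S)=\sum_{\text{copies }Q'}g(S\cap Q'),\qquad K=L\lfloor P/\gamma\rfloor+1+P\lfloor(1+\eta)k\rfloor .$$
Two sets at distance at least 2 cannot meet the same clique, so $f$ is 2-hop independent.

Each connected set $S$ of $I(g)$ determines a tree $T(S)$ of the network. If $S$ contains network nodes, they are connected by the edges whose paths lie entirely in $S$. We let $T(S)$ be a spanning tree of that subgraph. Otherwise $S$ meets at most one clique. Then $T(S)$ is the single node at which that clique is attached, or an arbitrary node if $S$ meets no clique.

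## IV. ANALYSIS OF THE CONSTRUCTION

**Proof roadmap:** Lemmas 1 and 2 show that a ratio above $\Phi(\gamma)$ lets us find net worth $\eta P$ in any $\gamma$-cheap pair. Lemma 3 amplifies this weak guarantee to nearly (1), provided that the prize of $T^*$ is at most 12 times its cost. Lemma 4 removes that condition.

### A. From Connected Sets to Profitable Trees

*Lemma 1:* (i) If the pair is $\gamma$-cheap and $g$ is rich, then $I(g)$ has $OPT\ge(1-\eta)P$.

(ii) If $g$ is flat, every lottery with $\mathbb E|S|\le K$ and $\mathbb Ef(S)\ge(\Phi(\gamma)+6\eta)P$ contains a set $S$ with $\mathrm{net}(T(S))\ge\eta P$.

*Proof:* For (i), take the subdivision of the cheap tree, together with the set $X$ in $P$ of its attached cliques.

For (ii), use $1-1/k\ge e^{-1/(k-1)}$ and the tangent inequality $1-e^{-x}\le a+e^{-\gamma}x$. Flatness then gives $g(Y)\le a+\eta+\mu|Y|$.

Let $S$ be connected and $T=T(S)$. At most $\pi(T)$ cliques meet $S$, and at least $Lc(T)$ nodes of $S$ lie outside the cliques. Hence
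$$f(S)-\mu|S|\le(a+\eta)\pi(T)-\mu Lc(T)\le(a+\eta)\,\mathrm{net}(T). \tag{4}$$
Since $k/(k-1)\le1+\eta$, we also have
$$\mu K\le\Big(\frac{a+2\eta}{\gamma}+\eta+e^{-\gamma}(1+\eta)^2\Big)P\le(\Phi(\gamma)+5\eta)P .$$
The left side of (4) thus has expectation at least $\eta P$. As $a+\eta\le1$, the claim follows. □

For $\rho>\Phi(\gamma)$, we henceforth fix $\eta$ so small that $a+\eta\le1$ and
$$\rho(1-\eta)\ge\Phi(\gamma)+7\eta. \tag{5}$$

*Lemma 2:* Suppose that the 2-hop problem has an average-budget $\rho$-approximation $\mathcal A$ with $\rho>\Phi(\gamma)$. Given a $\gamma$-cheap pair $(\Gamma,P)$, we can find a tree of net worth at least $\eta P$ in time polynomial in the size of $\Gamma$.

*Proof:* We use a hidden-set gadget in the style of [13]. Let $m\ge1+1/\eta$ be an integer that is at least the size of $\Gamma$. Put
$$k=m^2,\qquad |Q|=4m^5,\qquad q=1-1/k,\qquad \tau=1-q^{mk}.$$
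The gadget $g_0(Y)=\min\{1-q^{|Y|},\tau\}$ is flat.

Define $\varphi(i)=q^i$ for $0\le i\le m$, and $\varphi(i)=q^m(1-(i-m)/k)$ for $m\le i\le m+k$. For $X\subseteq Q$ with $|X|=m+k$, let
$$g_X(Y)=\min\{1-\varphi(|Y\cap X|)\,q^{|Y\setminus X|},\ \tau\}.$$
Write $i=|Y\cap X|$ and $j=|Y\setminus X|$. Before truncation at $\tau$, the marginal value of a new node is $q^{\min\{i,m\}+j}/k$ if it is in $X$, and $\varphi(i)q^j/k$ otherwise. Both are nonnegative and nonincreasing in $i$ and $j$. Truncation preserves monotonicity and submodularity, so $g_X$ is a gadget. It is rich, since $|X|=(1+1/m)k$ and $g_X(X)=\tau\ge1-e^{-m}$. All values of $g_0$ and $g_X$ are multiples of $k^{-mk}$, so they have polynomial bit length.

If $|Y\cap X|\le m$, then $g_X(Y)=g_0(Y)$. If $|Y|\ge mk$, both values equal $\tau$, because $\varphi(i)\le q^i$. For fixed $Y$ and uniformly random $X$, a union bound over the $(m+1)$-subsets of $Y$ therefore gives
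$$\Pr[g_X(Y)\ne g_0(Y)]\le\Big(\frac{mk(m+k)}{|Q|}\Big)^{m+1}\le2^{-m}.$$

Run $\mathcal A$ on $I(g_0)$. Consider the intersections of each clique with each set that $\mathcal A$ queries or outputs. Their number is polynomial in $m$, and hence below $2^m$ once $m$ exceeds a constant depending on $\mathcal A$. Choose $m$ to exceed this constant too.

Then some $X$ makes $g_X$ agree with $g_0$ on all these intersections. On $I(g_X)$, the algorithm produces the same lottery with the same values. By Lemma 1(i), its expected value is at least $\rho(1-\eta)P$. By (5), Lemma 1(ii) now applies to $I(g_0)$. We return the best tree $T(S)$ over the sets $S$ in the lottery. □

### B. Amplification by the Network Power

*Lemma 3:* The pair $(\Gamma^+,P)$ of Section III-B has the following properties.

(i) If $\Gamma$ has a rooted tree with cost at most $b$ and prize at least $w$, then $(\Gamma^+,P)$ is $\gamma$-cheap.

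(ii) From any tree of $\Gamma^+$ with net worth at least $\eta P$, we can compute a rooted tree of $\Gamma$ with net worth at least $w-(\gamma+\epsilon)b$.

*Proof:* (i) After rounding, the given tree has at most $B$ edges and prize at least $P_1$. In $\Gamma_j$, use this tree in the top copy and continue recursively in exactly $P_1$ attached copies. The resulting tree has prize at least $P_1^j$. Its cost $c_j$ satisfies $c_j\le BD^{j-1}+P_1c_{j-1}$, where $c_0=0$. By (3) and induction,
$$\gamma c_j\le(P_1-D)D^{j-1}+P_1(P_1^{j-1}-D^{j-1})=P_1^j-D^j .$$
Taking this tree in all $M$ copies of $\Gamma_t$ proves (i).

(ii) Join the given tree to the root by a shortest path. This costs at most $|V(\Gamma_t)|\le\eta P/3$. The net worth remains at least $2\eta P/3>MD^t$, so its part in some copy of $\Gamma_t$ has net worth above $D^t$.

We claim that a rooted tree $T$ of $\Gamma_j$ with net worth above $D^j$ yields a rooted tree of $\Gamma_1$ with net worth above $D$. This is immediate for $j=1$. For $j\ge2$, the tree $T$ meets each attached copy of $\Gamma_{j-1}$ in a rooted tree or not at all. If one of these trees has net worth above $D^{j-1}$, we recurse on it. Otherwise, let $T'$ be the rooted tree of $\Gamma_1$ formed by the edges whose paths in the top copy lie entirely in $T$. Then
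$$D^j<\mathrm{net}(T)\le D^{j-1}p(T')-D^{j-1}|E(T')| ,$$
so $T'$ proves the claim.

Finally, discard partially used paths and undo the rounding. Costs were rounded up and prizes down, so the resulting tree of $\Gamma$ has net worth at least $\theta D$. Inequality (3) finishes the proof. □

### C. Capping Large Prizes

*Lemma 4:* Given a network with node set $U$, we can compute a rooted tree $T_2$ and prizes $0\le\pi'\le\pi$ with the following properties.

(i) Every rooted tree $T^*$ satisfies $\mathrm{net}(T_2)\ge\pi(T^*)$ or $\pi'(T^*)<12c(T^*)$.

(ii) Every rooted tree $T$ can be converted in polynomial time into a rooted tree of net worth at least $\pi'(T)-c(T)+\pi(U)-\pi'(U)$.

*Proof:* Run the 2-LMP algorithm with doubled costs to get $T_0$. Run it again with the original costs, and with the prizes on $T_0$ erased, to get $T_1$. Let $T_2$ be a spanning tree of $T_0\cup T_1$. Write $x$ for the prize of the nodes of $T^*$ outside $T_0$. Adding the two guarantees gives
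$$\mathrm{net}(T_2)\ge\pi(T^*)+c(T_0)+x-6c(T^*). \tag{6}$$

List the nodes of $T_0$ in preorder as $v_0=r,v_1,v_2,\ldots$. Let $d_i$ be the shortest-path distance from $v_{i-1}$ to $v_i$, so that $\sum_id_i\le2c(T_0)$. Starting from $y_0=0$, define
$$\pi'(v_i)=\min\{\pi(v_i),\,y_{i-1}+d_i\},\qquad y_i=y_{i-1}+d_i-\pi'(v_i).$$
Leave all other prizes unchanged. Since all $y_i\ge0$, we have $\pi'(T_0)\le2c(T_0)$. If $\mathrm{net}(T_2)<\pi(T^*)$, then (6) gives $\pi'(T^*)\le2c(T_0)+x<12c(T^*)$. This proves (i).

Call $v_i$ *capped* if $\pi'(v_i)<\pi(v_i)$. In that case $y_i=0$. Suppose that $T$ misses a capped node $v_i$, and let $j<i$ be the largest index with $v_j\in T$. Add shortest paths through $v_j,v_{j+1},\ldots,v_i$ and take a spanning tree. The cost grows by at most
$$\sum_{s=j+1}^id_s=\sum_{s=j+1}^i\pi'(v_s)-y_j .$$
All of $v_{j+1},\ldots,v_i$ are new to the tree, so $\pi'(T)-c(T)$ does not decrease. Repeat until the tree contains every capped node. Its prizes under $\pi$ and $\pi'$ then differ by exactly $\pi(U)-\pi'(U)$. □

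### D. The Lower Bound

*Theorem 1:* Let $h\ge2$, $\gamma_0>1$ and $\rho>\Phi(\gamma_0)$. If the h-hop problem has a deterministic polynomial-time value-oracle $\rho$-approximation, even an average-budget one, then a $\gamma_0$-LMP algorithm exists.

*Proof:* Choose a rational $\gamma\in(1,\gamma_0)$ with $\rho>\Phi(\gamma)$, and a rational $\epsilon\in(0,1)$ with $(\gamma+2\epsilon)(1+\epsilon)\le\gamma_0$. Given a network, compute $T_2$ and $\pi'$ by Lemma 4.

Let $b$ range over a geometric sequence of ratio $1+\epsilon$, from the smallest positive edge cost until it reaches the total cost. Let $w$ range over the multiples of $\epsilon b$ that satisfy (2). For each pair $(b,w)$, build $(\Gamma^+,P)$ from the prizes $\pi'$ and run the procedure of Lemma 2. If it finds net worth at least $\eta P$, apply Lemma 3(ii). Convert every resulting tree, and also the tree $\{r\}$, by Lemma 4(ii). Return the tree of largest net worth among these and $T_2$. The total time is polynomial.

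Fix a rooted tree $T^*$. If $\mathrm{net}(T_2)\ge\pi(T^*)$, then (1) holds. Otherwise $\pi'(T^*)<12c(T^*)$, and in particular $c(T^*)>0$. Take $b$ with $c(T^*)\le b\le(1+\epsilon)c(T^*)$. Let $w$ be the largest multiple of $\epsilon b$ that is at most $\pi'(T^*)$.

Before the conversion, one of our trees $T$ satisfies
$$\pi'(T)-c(T)\ge w-(\gamma+\epsilon)b\ge\pi'(T^*)-\gamma_0c(T^*).$$
Indeed, $\{r\}$ does so if $w\le(\gamma+\epsilon)b$, and Lemmas 2 and 3 supply such a tree otherwise. Since $\pi(U)-\pi'(U)\ge\pi(T^*)-\pi'(T^*)$, the converted tree satisfies (1) with factor $\gamma_0$. □

## V. APPLICATION TO CONNECTED COVERAGE AND CONNECTED DOMINATION

Replacing the oracle gadget by a set system gives hardness for explicit objectives.

*Theorem 2:* For every constant $\rho>\Phi(96/95)$, and in particular for $\rho=0.6294$, it is NP-hard to approximate either of the following within $\rho$ on general graphs:

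(i) the h-hop problem with an explicit coverage function, for any $h\ge2$;

(ii) the BCDS problem.

*Proof:* Choose rationals with $1<\gamma<\gamma+\epsilon<96/95$ and $\rho>\Phi(\gamma)$, and choose $\eta$ as in (5). From one SAT formula, produce both a Steiner tree instance with bound $b$ (Fact 1 with $\alpha=\gamma+\epsilon$) and a set system with $k\ge1+1/\eta$ (Fact 2).

Let $Q$ be the family of sets, and let $g(Y)$ be the fraction of elements covered by $Y\subseteq Q$. The gadget $g$ is rich if the formula is satisfiable, and flat otherwise.

Let $\mathrm{st}$ be the Steiner optimum. Compute a minimum spanning tree of the terminals in the shortest-path metric, and let $w$ be its cost. Then $\mathrm{st}\le w\le2\,\mathrm{st}$. If $w>2b$, the formula is unsatisfiable, and if $w\le(\gamma+\epsilon)b$, it is satisfiable. We may thus assume (2).

Root the spanning tree at a terminal $r$. Give every other terminal a prize equal to the cost of its parent edge, and give all remaining nodes prize 0. The total prize is $w$. Any rooted tree $T$ extends to a Steiner tree by joining each missing terminal to its parent. Hence
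$$\mathrm{st}\le c(T)+w-\pi(T). \tag{7}$$
Build $(\Gamma^+,P)$ from this network, and then build $I(g)$.

If the formula is satisfiable, Lemmas 3(i) and 1(i) give $OPT\ge(1-\eta)P$.

If it is unsatisfiable, (7) shows that every rooted tree has net worth below $w-(\gamma+\epsilon)b$. By Lemma 3(ii), no tree of $\Gamma^+$ has net worth at least $\eta P$. Lemma 1(ii) then gives $OPT<(\Phi(\gamma)+6\eta)P$. By (5), a $\rho$-approximation distinguishes the two cases, which proves (i).

For (ii), we replicate elements as in [4]. Let $V$ be the node set of $I(g)$, let $u$ be the number of elements, and put $W=\lceil(|V|+K)/\eta\rceil$. We may assume that each element lies in some set, since otherwise the formula is unsatisfiable. For each clique and each element, add $W$ new nodes. Join them to those nodes of the clique whose sets contain the element.

Let $S'$ be a connected set of at most $K$ nodes in the new graph. The new nodes are pairwise nonadjacent, and the neighborhood of each is a clique. Hence $S=S'\cap V$ is connected, and $S'$ dominates between $Wuf(S)$ and $Wuf(S)+|V|+K$ nodes.

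The BCDS optimum is therefore at least $Wu(1-\eta)P$ in the satisfiable case, and below $Wu(\Phi(\gamma)+7\eta)P$ otherwise. Inequality (5) again separates the cases. □

## VI. A MATCHING ALGORITHM

We now prove the converse of Theorem 1 for the average budget. Fix $h$, a $\gamma$-LMP algorithm and a large constant integer $m$. Write $\beta=1-e^{-\gamma}$ and $x^+=\max\{x,0\}$.

### A. The Auxiliary Network

Let $\mu>0$ be a price per node. For each scale $s\in\{h,hm^2,\ldots,hm^{2(m-1)}\}$, put $R=7ms$ and build a network in three steps.

**Step 1 (clusters).** For $j=1,2,\ldots$, choose a connected set $Z_j$ of at most $3m^2s+1$ nodes that maximizes
$$\nu_j=\frac{\Delta_j}{|Z_j|+2R},\qquad\text{where }\Delta_j=f(Z_j\mid Z_1\cup\cdots\cup Z_{j-1}).$$
Stop, without choosing a set, once the maximum is at most $\mu$. There are at most $|V|$ clusters. By submodularity, the $\nu_j$ are nonincreasing, and any union of clusters has value at least the sum of their gains $\Delta_j$.

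**Step 2 (prizes).** Take the nodes of $V$ with prize 0. For each cluster, add a node $z_j$ with prize $\Delta_j-\mu(|Z_j|+2R)$. Join $z_j$ by a *free edge*, of cost 0, to every node within $R$ hops of $Z_j$.

**Step 3 (chains).** A *chain* is a sequence $C_1,\ldots,C_t$ of at most $m+1$ nonempty connected sets such that consecutive sets intersect, each set has at most $3s+1$ nodes, and each set is at least $h$ hops from every cluster. For each chain, join every node of $C_1$ to every different node of $C_t$ by an edge of cost
$$4s\mu+\max_Y\,(\mu|Y|-f(Y)).$$
Here $Y$ ranges over the unions of consecutive members of the chain, including the empty union.

For fixed $h$ and $m$, the construction takes polynomial time.

*Lemma 5:* From a tree $T$ of the auxiliary network with root $r\in V$, we can compute a connected set $S$ of $G$ with $f(S)-\mu|S|\ge\mathrm{net}(T)-\mu$.

*Proof:* Repeatedly delete non-root leaves that belong to $V$. This does not reduce the net worth. If only $r$ remains, take $S=\{r\}$. Otherwise, the identity $\sum_v(\deg v-2)=-2$ shows that the cluster nodes of $T$, if any, have average degree at most 2. Thus $T$ has at most two free edges per cluster node.

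Start with $S=\{r\}$, and process the edges outward from the root. We keep $S$ connected and ensure that it contains every node of $V$ and every cluster reached so far.

For a free edge $vz_j$, add $Z_j$ and a shortest path between $v$ and $Z_j$. The path has at most $R$ nodes outside $Z_j$. All free edges together add at most $\sum_{z_j\in T}(|Z_j|+2R)$ nodes.

For a chain edge, orient the chain so that $C_1$ contains the endpoint already reached. Let $i$ be the largest index with $l(C_i,S)<h$, and put $Y=C_{i+1}\cup\cdots\cup C_t$. Add $C_i$, a shortest path from $S$ to $C_i$, and $Y$. This adds at most $4s+|Y|$ nodes.

Each such $Y$ is empty or at least $h$ hops from all clusters and from all earlier sets $Y$. By h-hop independence and monotonicity,
$$f(S)\ge\sum_{z_j\in T}\Delta_j+\sum_Yf(Y).$$
Subtracting $\mu$ times the number of nodes counted above, including $r$, proves the lemma. □

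### B. A Tree Decomposition at Two Scales

Let $O$ be a connected set with $N=|O|-1\ge hm^{2m}$, and let $T_O$ be a spanning tree of $G[O]$. Order $O$ arbitrarily, and assign the marginal value of each node in this order to an incident edge of $T_O$. The resulting edge weights $\omega$ sum to $f(O)$. By submodularity, the endpoints of any edge set $F$ of $T_O$ have value at least $\omega(F)$.

For a subtree $C$ with $\|C\|$ edges, define its *deficit* as $d(C)=(\mu\|C\|-\omega(C))^+$.

*Lemma 6:* For one of the scales $s$, the edges of $T_O$ can be partitioned into *small* subtrees with $s$ to $3s$ edges, and also into *large* subtrees with $m^2s$ to $3m^2s$ edges, so that the total deficits satisfy
$$d_{\rm small}\le d_{\rm large}+\mu N/m .$$

*Proof:* For any integer $x\ge1$, a tree with at least $x$ edges splits into subtrees with $x$ to $3x$ edges. To see this, root the tree. While more than $3x$ edges remain, take a deepest node with at least $x$ edges below it. Each of its child branches has at most $x$ edges, so we can detach branches with between $x$ and $2x$ edges in total.

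Apply this with $x=hm^{2m}$, then split each piece with $x=hm^{2m-2}$, and continue down to $x=h$. The total deficit always lies in $[0,\mu N]$. Hence one of the $m$ refinements increases it by at most $\mu N/m$. □

Fix this scale. Call a cluster *near* if it is fewer than $h$ hops from $O$.

*Lemma 7:* The auxiliary network has a tree that contains a node of $V$ and all near cluster nodes, and has cost at most $d_{\rm small}+16\mu N/m$.

*Proof:* There are at most $N/s$ small pieces, and their intersection graph is connected. Take a rooted spanning tree of this graph. Mark its root and all pieces whose depth lies in the least populated residue class modulo $m$. Then also mark all lowest common ancestors of marked pieces. At most $2N/(ms)$ non-root pieces are marked, and every non-root piece has a marked proper ancestor within $m$ steps.

Choose a representative node in each marked piece. For each marked non-root piece, consider the path of pieces up to its nearest marked proper ancestor. These paths are disjoint once their top pieces are removed, because the marked set is closed under lowest common ancestors. We connect the two representatives of each path as follows.

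**Case (i):** A piece on the path is fewer than $h$ hops from some cluster $Z_j$. Both representatives are then within $h+3s(m+1)\le R$ hops of $Z_j$. Connect them through $z_j$ by free edges.

**Case (ii):** Otherwise, the path is a chain. A nonempty union $Y$ of consecutive pieces is a subtree of $T_O$, so $\mu|Y|-f(Y)$ is at most $\mu$ plus the deficits of these pieces. The top piece has deficit at most $3s\mu$. Thus the representatives coincide, or they are joined by an edge of cost at most $8s\mu$ plus the deficits of the non-top pieces.

The total cost is at most $d_{\rm small}+8s\mu\cdot2N/(ms)$. Finally, each near cluster is fewer than $h$ hops from a small piece, and hence within $R$ hops of a representative. Attach its node by a free edge, and take a spanning tree of the result. □

*Lemma 8:* The total prize of the near cluster nodes is at least
$$\beta f(O)-\gamma(1+15/m)\mu N+\gamma\,d_{\rm large}.$$

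*Proof:* For each large piece $C$, put $t_C=\|C\|+1+2R$. There are at most $N/(m^2s)$ large pieces, so $\sum_Ct_C\le(1+15/m)N$.

For $\nu\ge\mu$, let $Z(\nu)$ be the union of the clusters with $\nu_j>\nu$. Let $H(\nu)$ be the total gain of the near clusters among them, and let $Z'$ be the union of the others. Then $f(Z')\ge f(Z(\nu))-H(\nu)$. For $A\subseteq O$, independence gives $f(A\cup Z')=f(A)+f(Z')$. Therefore
$$f(A\mid Z(\nu))\ge f(A)-H(\nu).$$

The greedy rule gives $f(V(C)\mid Z(\nu))\le\nu t_C$ for every large piece. Take $A$ to be the union of the pieces with $\omega(C)>\nu t_C$. Subadditivity then yields
$$H(\nu)\ge\sum_C(\omega(C)-\nu t_C)^+ .$$

The prize of $z_j$ equals $(1-\mu/\nu_j)\Delta_j$. The total near prize is thus
$$\int_\mu^\infty\frac{\mu}{\nu^2}H(\nu)\,d\nu\ \ge\ \sum_C\mu t_C\,\psi\Big(\frac{\omega(C)}{\mu t_C}\Big),$$
where $\psi(x)=0$ for $x\le1$ and $\psi(x)=x-1-\ln x$ for $x\ge1$. For all $x\ge0$,
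$$\psi(x)\ge\beta x-\gamma+\gamma(1-x)^+. \tag{8}$$
For $x\le1$, this follows from $\beta\le\gamma$. For $x\ge1$, it is the inequality $y-1\ge\ln y$ at $y=e^{-\gamma}x$. Substituting (8), and using $(\mu t_C-\omega(C))^+\ge d(C)$, proves the lemma. □

### C. Analysis of the Approximation Ratio

*Theorem 3:* Suppose that a $\gamma$-LMP algorithm exists. For every fixed $h$ and $\epsilon>0$, the h-hop problem has an average-budget $(\Phi(\gamma)-\epsilon)$-approximation, and a $(\Phi(\gamma)-\epsilon)/3$-approximation with a strict budget. The degree of the polynomial running time depends on $h$ and $\epsilon$.

*Proof:* For a given price $\mu$, try every scale and every root $r\in V$. Run the LMP algorithm on the component of $r$ in the auxiliary network, and apply Lemma 5. Let $\mathcal F_\mu$ consist of the resulting sets and all connected sets of at most $hm^{2m}$ nodes, including $\emptyset$.

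Let $O$ be an optimal solution. We claim that some $S\in\mathcal F_\mu$ satisfies
$$f(S)-\mu|S|\ge\beta\cdot OPT-\gamma(1+32/m)\mu K. \tag{9}$$
If $|O|\le hm^{2m}$, take $S=O$. Otherwise, apply (1) to the tree of Lemma 7. By Lemmas 6 and 8, the deficits cancel, and the LMP tree has net worth at least $\beta f(O)-\gamma(1+32/m)\mu N$. Lemma 5 and $N\le K-1$ give (9).

Let $F=\max_vf(\{v\})$, so that $F\le OPT\le KF$. We may assume $F>0$. Fix a small rational $\delta>0$. Let $\mathcal F$ be the union of the families $\mathcal F_\mu$ over the prices $\mu=(1+\delta)^i\delta F/K$, $i\ge0$, up to the first price that is at least $F$.

Compute the best lottery on $\mathcal F$ with $\mathbb E|S|\le K$ by linear programming. By duality, its value is
$$\min_{\lambda\ge0}\Big(\lambda K+\max_{S\in\mathcal F}\,(f(S)-\lambda|S|)\Big).$$
For $\lambda\ge F$, the expression is at least $OPT$. For $\lambda<F$, some price satisfies $\lambda\le\mu\le(1+\delta)(\lambda+\delta F/K)$. Put $\gamma'=\gamma(1+32/m)(1+\delta)$. By (9) and $\emptyset\in\mathcal F$, the inner maximum is at least
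$$\big(\beta\cdot OPT-\gamma'(\lambda K+\delta\cdot OPT)\big)^+\ge(\beta/\gamma'-\delta)\,OPT-\lambda K ,$$
where we used $x^+\ge x/\gamma'$. For large $m$ and small $\delta$, the lottery thus has value at least $(\Phi(\gamma)-\epsilon)OPT$.

For the strict budget, consider each set $S$ in the lottery. If $|S|\le K$, keep it. Otherwise, take the closed walk around a spanning tree of $G[S]$, and keep its most valuable window of $K$ consecutive positions. A random window contains each node with probability at least $K/(2|S|)$. Weighting the nodes by their marginal values in a fixed order shows that the best window has value at least $Kf(S)/(2|S|)$.

Let $A$ be the largest value of a kept set. Then $f(S)\le(1+2|S|/K)A$ for every $S$ in the lottery, so $\mathbb Ef(S)\le3A$. □

*Corollary 1:* Assume P ≠ NP and fix $h\ge2$. For deterministic polynomial-time value-oracle algorithms, the supremum of the achievable average-budget ratios is exactly $\Phi(\gamma^*)$. The supremum of the strict-budget ratios lies in $[\Phi(\gamma^*)/3,\ \Phi(\gamma^*)]$.

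*Proof:* Theorem 3 and the continuity of $\Phi$ give the achievable ratios. By Fact 1, $\gamma^*>1$. A ratio above $\Phi(\gamma^*)$ would exceed $\Phi(\gamma_0)$ for some $\gamma_0\in(1,\gamma^*)$. Theorem 1 would then contradict the definition of $\gamma^*$. □

## VII. RELATED WORK

Khuller *et al.* [3] introduced greedy profit assignment for BCDS and obtained the ratio $(1-1/e)/12$. The analyses in [1], [2], [4] refine this approach. The hardness results in [4] and [5] transfer the $1-1/e$ bound for maximum coverage [6] to connected domination and connected coverage. Inamdar *et al.* [5] also study parameterized approximation.

Without hop independence, connected submodular maximization has ratios that depend on the size or the radius of the optimum [14], [15]. Its budgeted variants inherit nearly logarithmic hardness from group Steiner tree [15], [18]. Those instances let distant nodes cover the same group, so they give no bound for fixed $h$.

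Several of our ingredients have precedents. Hidden-set oracle gadgets go back to Nemhauser and Wolsey [13]. Guha and Khuller [16] balanced a linear cost against the curve $1-e^{-x}$ to prove hardness for facility location. Recursive graph compositions amplify hardness for longest path [17] and group Steiner tree [18], and net worth is known to be inapproximable within any constant [19]. Lemma 8 uses the separation of near and far greedy choices from [3]. Its function $\psi$ also appears in the analysis of greedy algorithms for a submodular value minus a linear cost [20].

### A. Technical Novelties

The reductions in [1]–[4] go from the connected maximization problem to a Steiner-type problem, and their loss grows with $h$. Our main reduction goes in the opposite direction. The network power lets it combine Steiner tree hardness with coverage hardness in a single 2-hop independent instance.

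Our converse assigns profits to clusters and treats the value collected along connecting paths as a discount on their cost. Choosing two scales with nearly equal deficits makes the two accounts agree. The tangent to $1-e^{-x}$ at $x=\gamma$ underlies both (4) and (8), which explains why the two directions give the same function $\Phi$.

## VIII. CONCLUSION

On general graphs and for every $h\ge2$, the ratio $\frac{1-1/e}{2h+3}$ of [1] cannot be improved to $0.6294$ unless P = NP. The same limit applies to BCDS. Under the same assumption, the average-budget threshold for deterministic value-oracle algorithms is exactly $(1-e^{-\gamma^*})/\gamma^*$ for every fixed $h\ge2$. Finding its numerical value is therefore equivalent to finding the optimal LMP factor for prize-collecting Steiner tree. We leave open whether the strict budget has the same threshold.
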